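\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill\vrule height6pt width6pt depth0pt\medskip}

\title{The core of a Cournot game with uniform beliefs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit the cooperative Cournot game of Lekeas and Stamatopoulos (2011), in which firms are identical, demand and costs are linear, and a deviating coalition regards all partitions of the other firms as equally likely. We give a short proof of their theorem that the core is non-empty when there are at least eleven firms. The proof uses convexity, the recurrence for the Bell numbers, and six numerical ratios of Bell numbers. It also covers deviations by a single firm, a case that the original induction leaves out.
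\end{abstract}

\noindent{\small\emph{Keywords}: core; Cournot oligopoly; probabilistic beliefs; Bell numbers}

\section{Introduction}

A cartel of all the firms in a market is stable, in the sense of the core, if its profit can be shared so that no group of firms gains by leaving. What a group earns after leaving depends on how the remaining firms organize themselves. Each conjecture about their behavior therefore has its own core. Aumann (1959) lets the outsiders act against the deviators, which gives the $\alpha$ and $\beta$ cores. Chander and Tulkens (1997) let each outsider optimize on its own, which gives the $\gamma$ core.

Lekeas and Stamatopoulos (2011) let the deviators put equal probability on every partition of the outsiders. Their main result is that, in a linear market with $n$ identical firms, the core is non-empty for all $n\ge 11$. They show that a coalition's worth depends only on the number of outsiders, argue that it is monotone, compute all the worths for $n=11$ from the Stirling numbers, and then use induction on $n$. The induction step derives the condition for a coalition of size $s$ from the condition for size $s-1$, so it does not reach $s=1$. That case requires an estimate of how fast the worth of one firm falls as the market grows.

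Lekeas and Stamatopoulos (2014) use the same induction for logit beliefs. Lekeas and Stamatopoulos (2026) treat symmetric games in partition function form, where a suitable rate of decrease is part of the assumptions on beliefs. We know of no earlier proof of the 2011 result that includes the case $s=1$.

The present paper checks directly, for every coalition size, that the equal split is in the core when $n\ge11$. The idea is to bound a coalition's worth by means of the ratio of two consecutive Bell numbers. The bound is accurate enough to give the exact threshold of eleven firms, so the proof never evaluates a Stirling number and needs no table of worths.

The counting behind the bound is classical. The formula for the mean number of blocks of a random partition can be found in Harper (1967), and the monotonicity of the Bell ratios is due to Engel (1994). Closest to our Lemma 1 is Bui (2026), who obtains $B_{m+1}B_{m-1}\ge B_m^2+B_{m-1}^2$ by counting extensions of partitions and applying the Cauchy--Schwarz inequality. For large indices, Grunwald and Serafin (2024) give much sharper bounds on the ratios than our Lemma 2, by the saddle point method and a computer check. None of these results is assumed below.

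Section 2 recalls the game, section 3 contains the proof, and section 4 concludes.

\section{Model}

The model is that of Lekeas and Stamatopoulos (2011). The firms in $N=\{1,\dots,n\}$ sell one good at the price $\max\{a-Q,0\}$, where $Q$ is total output, and each has constant unit cost $c<a$. All worths are proportional to $(a-c)^2$, so we choose units in which $a-c=1$.

A non-empty coalition $S$ with $s$ members faces $m=n-s$ outsiders. The number of partitions of the outsiders is the Bell number $B_m$, with $B_0=1$. Choosing the $k$ partners of one given outsider yields the recurrence
\begin{equation}\label{bell}
B_m=\sum_{k=0}^{m-1}\binom{m-1}{k}B_{m-1-k},\qquad m\ge1 .
\end{equation}
Let $J_m$ be the number of blocks in a uniformly random partition of $m$ firms, with $J_0=0$, and put
\[
h_m=\E\,\frac{1}{J_m+1},\qquad u_m=1+\frac1{h_m}.
\]

Coalition $S$ chooses one quantity $q$ to maximize its expected profit. Within each partition, every outside block chooses its quantity to maximize its own profit. By the first-order conditions, each outside block produces an amount equal to the margin $1-Q$. When there are $j$ blocks this margin is therefore $(1-q)/(j+1)$. The first-order condition of $S$ says that $q$ equals the expected margin, so $q=(1-q)h_m$, that is, $q=1/u_m$. The expected profit of $S$ is $q^2$, and so its worth is
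\begin{equation}\label{worth}
v(S)=\frac{1}{u_{n-s}^{\,2}}.
\end{equation}
This is the worth function of Lekeas and Stamatopoulos (2011, equations (7) and (14)), who call $h_m$ a probabilistic harmonic number. Since $u_0=2$, formula (\ref{worth}) includes the monopoly profit $v(N)=1/4$.

The core $C_f$ is the set of $x\in\mathbb R^n$ such that $\sum_{i\in N}x_i=v(N)$ and $\sum_{i\in S}x_i\ge v(S)$ for every non-empty $S\subseteq N$.

\section{Properties of the game}

For $m\ge1$ let
\[
b_m=1+\frac{B_m}{B_{m-1}}.
\]
The first lemma shows that the sequences $b_m$ and $u_m$ interlace.

\begin{lemma}\label{interlace}
For every $m\ge1$ we have $b_m\ge u_{m-1}$ and $u_m^2\ge b_m^2+2$.
\end{lemma}

\pf Write $J=J_{m-1}$ and $b=b_m$. Every partition of $m$ firms arises in exactly one way from a partition of the first $m-1$ firms. If the latter has $j$ blocks, the last firm either joins one of them ($j$ ways, leaving $j$ blocks) or stays alone (one way, giving $j+1$ blocks). Hence
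\[
b-1=\frac{B_m}{B_{m-1}}=\E(J+1)
\]
and
\[
(b-1)h_m=\E\left[\frac{J}{J+1}+\frac{1}{J+2}\right]=1-\E\,\frac{1}{(J+1)(J+2)}.
\]
The functions $1/x$ and $1/(x(x+1))$ are convex for $x>0$. Jensen's inequality, applied to $J+1$, gives
\[
h_{m-1}\ge\frac1{b-1}\qquad\text{and}\qquad (b-1)h_m\le 1-\frac1{(b-1)b}.
\]
The first inequality says that $u_{m-1}\le b$. The second, together with $1/(1-y)\ge1+y$ for $y<1$, gives $1/h_m\ge b-1+1/b$. Thus $u_m\ge b+1/b$, and squaring finishes the proof. \qed

In particular $b_m<u_m\le b_{m+1}$, so the ratios $B_m/B_{m-1}$ increase. Inserted in (\ref{bell}), this fact already forces them to grow quickly.

\begin{lemma}\label{growth}
For every $m\ge10$ we have $b_m^2\ge 4m+2$.
\end{lemma}

\pf Table 1 in the Appendix checks the six cases $10\le m\le15$ and shows that $b_{15}>8.2$. Let $m>15$, so that $b=b_m>8.2$. Each ratio $B_i/B_{i-1}$ with $1\le i\le m$ is at most $b-1$. Dividing (\ref{bell}) by $B_{m-1}$ therefore gives
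\[
b-1\ \ge\ \sum_{k=0}^{m-1}\binom{m-1}{k}\frac1{(b-1)^{k}}=\left(\frac{b}{b-1}\right)^{m-1}.
\]
Multiply by $b/(b-1)$ and take logarithms. By the convexity of $1/x$,
\[
\ln b\ \ge\ m\int_{b-1}^{b}\frac{dx}{x}\ \ge\ \frac{m}{b-1/2}.
\]
The tangent to the logarithm at $8$ gives $\ln b\le \ln 8-1+b/8<1.08+b/8$. Hence
\[
4m+2\ \le\ (4b-2)\left(1.08+\frac b8\right)+2=\frac{b^2}{2}+4.07\,b-0.16\ <\ b^2,
\]
because $b/2>4.1$. \qed

The theorem of Lekeas and Stamatopoulos now follows.

\begin{proposition}\label{main}
If $n\ge11$, the equal split $x_i=1/(4n)$ belongs to the core of the game (\ref{worth}). In particular, the core is non-empty.
\end{proposition}

\pf Let $S$ have $s\ge1$ members and put $m=n-s$. By (\ref{worth}), the condition $s/(4n)\ge v(S)$ reads
\begin{equation}\label{goal}
u_m^2\ \ge\ 4+\frac{4m}{s}.
\end{equation}
We have $u_0^2=4$, and $u_k^2\ge u_{k-1}^2+2$ for all $k\ge1$ by Lemma \ref{interlace}. Hence $u_m^2\ge4+2m$, which proves (\ref{goal}) for $s\ge2$. If $s=1$, then $m\ge10$, and the two lemmas give $u_m^2\ge b_m^2+2\ge4m+4$. \qed

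The hypothesis $n\ge11$ was used only for $s=1$. A coalition of two or more firms never blocks the equal split, whatever the size of the market. The threshold itself cannot be lowered, as Lekeas and Stamatopoulos (2011) observed. For $3\le n\le10$, Table 2 in the Appendix gives $u_{n-1}^2<4n$, so the worths of the single firms add up to more than $v(N)$ and the core is empty.

Some growth estimate like Lemma \ref{growth} is unavoidable. The original induction relies on three facts: the worth depends only on $m$, it decreases strictly in $m$, and the core is non-empty at $n=11$. Keep the true worths for $m\le10$, the last of which is about $0.0226$, and continue with any strictly decreasing sequence that stays above $0.022$. All three facts remain true. Yet the core of the modified game is empty for every $n\ge12$, since $12\cdot0.022>1/4$.

\subsection{Relation with the $\gamma$ core}

For completeness we recall, in the present notation, how Lekeas and Stamatopoulos (2011) compare $C_f$ with the $\gamma$ core $C_\gamma$. A coalition that expects all $m$ outsiders to stay separate has $1/(m+1)$ in place of $h_m$, so its worth is $v_\gamma(S)=1/(m+2)^2$.

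\begin{lemma}
For every $n$ we have $C_f\subseteq C_\gamma$.
\end{lemma}

\pf Since $J_m\le m$, we have $u_m\le m+2$. Thus $v(S)\ge v_\gamma(S)$ for every non-empty $S$, with equality for $S=N$. \qed

\section{Conclusions}

In the symmetric linear Cournot market with uniform beliefs, the equal split is in the core once there are eleven firms. The proof follows the reciprocal of a coalition's worth as outsiders are added. Each new outsider raises it by at least $2$, which deters every coalition with two or more members. Deterring a single firm takes an average rise of $4$, and the Bell ratios supply this from ten outsiders on.

The argument uses linearity in formula (\ref{worth}) and uniformity in the counting for Lemma \ref{interlace}. We have not treated the logit beliefs and non-linear demands of Lekeas and Stamatopoulos (2014). It would be useful to have an equally short estimate for a single deviating firm in those settings.

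\section*{References}

\begin{enumerate}
\item Aumann, R. (1959). Acceptable points in general cooperative $n$-person games. Contributions to the Theory of Games IV, Annals of Mathematics Studies 40, Princeton University Press.

\item Bui, V. (2026). A sharper log-convexity inequality for Bell numbers. arXiv:2606.29884.

\item Chander, P. and H. Tulkens (1997). The core of an economy with multilateral environmental externalities. International Journal of Game Theory, 26, 379--401.

\item Engel, K. (1994). On the average rank of an element in a filter of the partition lattice. Journal of Combinatorial Theory, Series A, 65, 67--78.

\item Grunwald, J. and G. Serafin (2024). Explicit bounds for Bell numbers and their ratios. arXiv:2408.14182.

\item Harper, L. H. (1967). Stirling behavior is asymptotically normal. Annals of Mathematical Statistics, 38, 410--414.

\item Lekeas, P. and G. Stamatopoulos (2011). Cooperative oligopoly games: a probabilistic approach. arXiv:1107.3197.

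\item Lekeas, P. and G. Stamatopoulos (2014). Cooperative oligopoly games with boundedly rational firms. Annals of Operations Research, 223, 255--272. Our comments refer to the version arXiv:1202.3885.

\item Lekeas, P. and G. Stamatopoulos (2026). Partition function form games with probabilistic beliefs. arXiv:2605.01521.
\end{enumerate}

\section*{Appendix}

The Bell numbers in Table 1 are the standard values given by (\ref{bell}), and each row takes one division to check. Table 2 is computed from the definition of $h_m$. It shows that the threshold is sharp and plays no part in the proof of Proposition \ref{main}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|r|r|c|c|c|}
\hline
$m$ & $B_m$ & $b_m$ exceeds & $b_m^2$ exceeds & $4m+2$\\
\hline
9 & 21\,147 & & & \\
10 & 115\,975 & 6.484 & 42.04 & 42\\
11 & 678\,570 & 6.8 & 46.24 & 46\\
12 & 4\,213\,597 & 7.2 & 51.84 & 50\\
13 & 27\,644\,437 & 7.5 & 56.25 & 54\\
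14 & 190\,899\,322 & 7.9 & 62.41 & 58\\
15 & 1\,382\,958\,545 & 8.2 & 67.24 & 62\\
\hline
\end{tabular}
\caption{lower bounds on $b_m=1+B_m/B_{m-1}$ for $10\le m\le15$.}
\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{|r|c|c|c|}
\hline
$n$ & $h_{n-1}$ & $u_{n-1}^2$ is below & $4n$\\
\hline
3 & $5/12$ & 11.6 & 12\\
4 & $7/20$ & 14.9 & 16\\
5 & $68/225$ & 18.6 & 20\\
6 & $167/624$ & 22.5 & 24\\
7 & $2057/8526$ & 26.5 & 28\\
8 & $4637/21048$ & 30.7 & 32\\
9 & $75703/372600$ & 35.1 & 36\\
10 & $39941/211470$ & 39.7 & 40\\
\hline
\end{tabular}
\caption{a single firm blocks the equal split when $3\le n\le10$.}
\end{table}

\end{document}
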